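\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Guarantees by Averaging for Variational Inference\\in the Presence of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference (VI) can return the exact mean and correlation matrix of a target that lies far outside the variational family. Zellinger and Vergari proved such guarantees for symmetric, possibly multi-modal targets under the forward Kullback-Leibler divergence and $\alpha$-divergences. Their proofs partition the domain, differentiate the objective with respect to a matrix, and solve the stationarity equation once for each divergence. \emph{How much of this is needed?} We derive all six of their main theorems from one observation: symmetric copies of an approximation are equally good, and averaging their parameters gives a better one. The proof treats both divergences together and never differentiates the objective. Its tools are Jensen's inequality for finite sums, the AM--GM inequality for numbers, and Fatou's lemma. It also removes the smoothness assumptions and gives correlation recovery for Student-t families, which the original theorems do not cover.
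\end{abstract}

\section{Introduction}
Variational inference \citep[VI,][]{blei} replaces an intractable density $p$ by the member of a tractable family $\mathcal Q$ that is closest to it in some divergence. Since $p$ rarely belongs to $\mathcal Q$, one would like to know which of its statistics survive the replacement. In the classical example, a Gaussian fitted with the \emph{forward Kullback-Leibler divergence (FKL)} has the mean and covariance of $p$ \citep{wj}.

For other location-scale families, exact recovery comes from \emph{symmetry}. \citet{ms} showed that the reverse KL divergence recovers the mean of an even symmetric log-concave target, and the correlations of an elliptically symmetric one. \citet{mrs} treat general $f$-divergences for unimodal targets. \citet{zv} proved the results that concern us here: for the FKL and the \emph{$\alpha$-divergence ($\alpha$-DIV)}, convexity assumptions on the variational family suffice, and the target may be multi-modal. All three works locate the optimal scale through the derivatives of the objective.

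Two general theories explain part of these calculations. \citet{berthet} use group representations to find the directions in which the gradient must vanish, which yields stationarity but not global optimality. \citet{marks} show that a minimizer inherits the symmetries of the target, \emph{provided that it exists and is unique}. The same principle is standard for M-functionals of scatter \citep[Sec.~2]{dps}. The shortest route to correlation recovery that we can assemble from earlier work combines this principle with the strict convexity over positive definite matrices proved in \citep{zv}. However, strict convexity gives only \emph{at most} one minimizer. Existence must still come from the stationarity calculation of \citep{zv} or, for the FKL and a smooth family, from a coercivity analysis over matrices as in \citep{dps}. We therefore ask: \emph{Can the optimum be found by comparing approximations directly?}

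We show that it can, and make the following contributions.
\textbf{(1)} In Sec.~\ref{sec:mean}, we obtain the four theorems of \citep{zv} on the mean from a single midpoint inequality.
\textbf{(2)} In Sec.~\ref{sec:corr}, we obtain their two theorems on correlations by averaging $d$ matrices. This reduces existence and uniqueness to questions about one positive number.
\textbf{(3)} In Sec.~\ref{sec:beyond}, we list further guarantees that the same proof gives.

The ingredients have a long history. Averaging over symmetries is a standard device in convex optimization \citep[Ex.~4.4]{bv}, and AM--GM plays a similar role in the uniqueness of the John ellipsoid \citep{ball}. Concavity of the log-likelihood in the inverse scale is classical \citep{pratt} and is also used in \citep{zv}. Ruling out extreme parameters because the density vanishes there goes back at least to \citet{wald}. The midpoint inequality already appears as one step of the proof in \citep{zv}. Our contribution is to show that these steps suffice on their own.

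\section{Location-scale VI under symmetries}\label{sec:setup}
Let $p$ and $q$ be densities on $\R^d$. For $\alpha>0$ with $\alpha\ne1$, the $\alpha$-DIV is
\[
D_\alpha(p,q)=\frac1{\alpha(\alpha-1)}\int\Big[\Big(\frac{p(x)}{q(x)}\Big)^{\alpha}-1\Big]q(x)\,dx .
\]
We include the FKL as the case $\alpha=1$, so that $D_1(p,q)=\int p\log(p/q)$. We write $|S|$ for the determinant of $S$.

\begin{definition}[Location-Scale Families]
The family with base density $q_0$ consists of the densities
$q_{\nu,S}(x)=|S|^{-1/2}\,q_0\big(S^{-1/2}(x-\nu)\big)$,
where $\nu\in\R^d$ and $S$ is symmetric positive definite.
\end{definition}

Recovery of the \textbf{\emph{mean}} rests on the first symmetry assumption below. Recovery of \textbf{\emph{correlations}} rests on the second, which implies the first.

\begin{assumption}[Even Symmetry]\label{a:even}
For all $x$, we have $q_0(-x)=q_0(x)$ and $p(\mu-x)=p(\mu+x)$.
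\end{assumption}

\begin{assumption}[Elliptical Symmetry]\label{a:ell}
The target is $p(x)=|M|^{-1/2}p_0\big(M^{-1/2}(x-\mu)\big)$ with $M$ symmetric positive definite, and both $p_0(z)$ and $q_0(z)$ depend only on $\|z\|$.
\end{assumption}

When the relevant moments exist, $\mu$ is the mean of $p$, and under Assumption~\ref{a:ell} each $q_{\mu,\gamma^2M}$ has the correlation matrix of $p$. To state the conditions of \citep{zv} for both divergences at once, let
\[
h(t)=\begin{cases}-\log t,&\alpha=1,\\[2pt] \dfrac{t^{1-\alpha}}{\alpha(\alpha-1)},&\alpha\neq1,\end{cases}
\qquad\qquad w=h\circ q_0 .
\]
The two alternative conditions are:
\begin{itemize}
\item[\textbf{(C1)}] $w:\R^d\to\R$ is strictly convex.
\item[\textbf{(C2)}] $w:\R^d\to\R$ is convex and is a strictly increasing function of $\|z\|$. Moreover, $p$ is supported around $\mu$, meaning that every neighborhood of $\mu$ has positive probability.
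\end{itemize}
The six theorems in Sec.~3 of \citep{zv} can now be collected in one statement.

\begin{theorem}[\citet{zv}]\label{t:zv}
Assume (C1) or (C2), and that the divergence is finite at the parameters considered.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a:even} and for fixed $S$, the unique minimizer of $\nu\mapsto D_\alpha(p,q_{\nu,S})$ is $\mu$.
\item[(b)] Under Assumption~\ref{a:ell}, suppose also that $\alpha\ge1$, that $-\log q_0$ is convex, and that the radial profile of $q_0$ satisfies a differentiability condition. Then $(\nu,S)\mapsto D_\alpha(p,q_{\nu,S})$ has a unique minimizer, and it equals $(\mu,\gamma^2M)$ for some $\gamma>0$.
\end{itemize}
\end{theorem}

Part (a) contains four of the theorems, one for each divergence and condition, and part (b) contains the other two. We omit the details of the differentiability condition because we will not need it.

\section{Guarantees for the FKL and $\alpha$-divergence by averaging}
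The two theorems of this section imply Thm.~\ref{t:zv}. App.~\ref{app:proofs} proves them in full without using any result from the works cited above. The divergence may be infinite at some parameters. This happens, for example, when $\alpha>1$ and a Gaussian target is approximated by a much narrower Gaussian.

\subsection{Exact recovery of the mean}\label{sec:mean}

\begin{theorem}\label{t:mean}
Suppose that Assumption~\ref{a:even} and either (C1) or (C2) hold. Then, for every $S$ and every $\nu\ne\mu$ with $D_\alpha(p,q_{\nu,S})<\infty$,
\[
D_\alpha(p,q_{\mu,S})<D_\alpha(p,q_{\nu,S}).
\]
Hence, for fixed $S$, the unique minimizer is $\nu=\mu$ as soon as the divergence is finite for some $\nu$.
\end{theorem}

\textbf{Intuition for Theorem~\ref{t:mean}.} A location $\nu$ and its mirror image $2\mu-\nu$ fit the target equally well. By convexity of $w$, their midpoint $\mu$ does at least as well as their average at every point $x$. It does strictly better at all $x$ under (C1), and at all $x$ near $\mu$ under (C2). We never need to know which points prefer $\nu$ to $\mu$, so no partition of the domain is required.

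\subsection{Exact recovery of correlations}\label{sec:corr}

\begin{theorem}\label{t:corr}
Suppose that Assumption~\ref{a:ell} and either (C1) or (C2) hold, and that $D_\alpha(p,q_{\nu,S})$ is finite for some $(\nu,S)$. Then the divergence attains its minimum over $(\nu,S)$, and every minimizer has the form $(\mu,\gamma^2M)$ with $\gamma>0$. If $-\log q_0$ is convex, which is automatic for the FKL, then the minimizer is unique.
\end{theorem}

\textbf{Intuition for Theorem~\ref{t:corr}.} Choose coordinates in which the target is spherical, and write a centered approximation as $|A|\,q_0(Ax)$ with $A=S^{-1/2}$. Permuting the eigenvalues of $A$ cyclically produces $d$ equally good matrices, whose average is a multiple of the identity. Passing to this average helps twice: the factor $q_0(Ax)$ does no worse by convexity of $w$, and the factor $|A|$ grows by AM--GM. Only the overall size remains to be chosen. It cannot escape to $0$ or $\infty$, because in both limits the approximation tends to zero at every $x\ne0$.

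\section{What happens beyond the original conditions}\label{sec:beyond}
Because the proof uses so little, it extends in several directions. The claims below are verified in App.~\ref{app:extra}, and none of them is needed for Thm.~\ref{t:zv}.

\textbf{Student-t families.} \citet{zv} give no guarantee for correlations with a Student-t family, since it is not log-concave. They nevertheless report errors of order $10^{-3}$ for $\alpha=2$ on their ring-shaped elliptical targets. The following result accounts for this.

\begin{corollary}\label{c:t}
Let $q_0$ be the Student-t density with $v>0$ degrees of freedom, and let $\alpha\ge1+1/(v+d)$. Under Assumption~\ref{a:ell}, if $D_\alpha(p,q_{\nu,S})$ is finite for some $(\nu,S)$, then it has a unique minimizer, which has the form $(\mu,\gamma^2M)$.
\end{corollary}

\textbf{Non-elliptical targets.} Thm.~\ref{t:corr} remains true if $p_0$ is only invariant under permutations and sign changes of the coordinates, as is any product of identical even densities. Symmetries of this kind are familiar in robust statistics \citep{tt,dps}.

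\textbf{Partial symmetries.} Reflecting a subset of the coordinates recovers the mean along that subset, a setting also studied in \citep{mrs,zv}.

\section{Discussion \& future work}
We have derived the main guarantees of \citet{zv} by comparing each approximation with an average of equally good ones. Tab.~\ref{tab} shows what each step replaces. The gain is smallest for the mean under (C1), where the earlier argument was already short. It is largest for correlations, where we need neither matrix calculus, nor concavity of the log-determinant, nor compactness in a space of matrices.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs. In \citep{zv}, the last two are carried out once for each divergence.}\label{tab}
\medskip
\begin{tabular}{@{}lp{6.3cm}p{4.9cm}@{}}
\toprule
Step & \citet{zv} & This work\\
\midrule
Location, (C1) & Cited stationarity theorem, strict convexity & Midpoint inequality\\
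Location, (C2) & Partition into three regions, pairing of two by the midpoint inequality & The same inequality, strict near $\mu$\\
Shape of $S$ & Strict convexity over matrices, matrix gradient under the integral & Average of $d$ matrices, AM--GM\\
Size of $S$ & Trace of the stationarity equation, then polar coordinates or the R\'enyi divergence & Fatou's lemma, one more midpoint\\
\bottomrule
\end{tabular}
\end{table}

Like the original results, ours give sufficient conditions and concern exact minimizers, so they say nothing about the stability of stochastic optimization. We also leave open when $\gamma$ is unique for general base densities that are not log-concave. Finally, (C1) and (C2) cannot hold for $\alpha<1$ (App.~\ref{app:lemma}), so multi-modal targets in that range call for different conditions.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{A comparison lemma}\label{app:lemma}
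Assume (C1) or (C2). If $\alpha<1$, then $w$ is convex and bounded above on $\R^d$, hence constant, which is impossible for a density $q_0$. So $\alpha\ge1$. The function $h$ is then convex and strictly decreasing, with $h(t)\to\infty$ as $t\to0$. Since $w$ is convex and finite, it is continuous, and $q_0$ is continuous and positive. For each $c>0$,
\begin{equation}\label{e:scale}
h\big(c\,q_0(z)\big)=c^{1-\alpha}w(z)+\text{const},
\end{equation}
so the left side is also convex in $z$.

For a positive density $q$, write $D(q)=D_\alpha(p,q)$. Since $\int p=\int q=1$, both divergences take the form
\begin{equation}\label{e:D}
D(q)=\int\ell_q,\qquad \ell_q:=\big[h(q)-h(p)\big]\,p^\alpha\ \ge\ \frac{p-q}{\alpha}\ \ge\ -q,
\end{equation}
where $\ell_q:=0$ on $\{p=0\}$. The first inequality says that $h$ lies above its tangent at $p(x)$, whose slope is $-p(x)^{-\alpha}/\alpha$. In particular, the integral is well defined, possibly as $+\infty$. By substitution, $D_\alpha(p,q)$ is unchanged when the same invertible affine change of variables is applied to $p$ and $q$.

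\begin{lemma}\label{l:avg}
Let $r,r_1,\dots,r_n$ be positive densities with $D(r_1)=\dots=D(r_n)<\infty$. Suppose that $h(r)\le\frac1n\sum_kh(r_k)$ everywhere, with strict inequality on a set of positive probability under $p$. Then $D(r)<D(r_1)$.
\end{lemma}

\begin{proof}
We have $-r\le\ell_r\le\frac1n\sum_k\ell_{r_k}$. Both bounds are integrable, and the second inequality is strict on a set of positive measure. Integrating it gives the claim.
\end{proof}

\subsection{Mean recovery: proof of Theorem~\ref{t:mean}}\label{app:mean}
The reflection $x\mapsto2\mu-x$ preserves $p$ and exchanges $q_{\nu,S}$ with $q_{2\mu-\nu,S}$, so these two densities have the same divergence. Put $A=S^{-1/2}$, $z=A(x-\mu)$ and $b=A(\nu-\mu)\ne0$. By \eqref{e:scale},
\[
\tfrac12h\big(q_{\nu,S}(x)\big)+\tfrac12h\big(q_{2\mu-\nu,S}(x)\big)-h\big(q_{\mu,S}(x)\big)=|A|^{1-\alpha}\Delta(z),
\]
where
\[
\Delta(z):=\tfrac12w(z-b)+\tfrac12w(z+b)-w(z)\ \ge\ 0 .
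\]
Under (C1), $\Delta$ is positive everywhere. Under (C2), $\Delta(0)=w(b)-w(0)>0$, so by continuity $\Delta(z)>0$ for all $x$ in a neighborhood of $\mu$. In both cases, Lemma~\ref{l:avg} gives $D(q_{\mu,S})<D(q_{\nu,S})$. \qed

\subsection{Recovery of correlations: proof of Theorem~\ref{t:corr}}\label{app:corr}
The change of variables $x\mapsto M^{-1/2}(x-\mu)$ turns $p$ into $p_0$. Since $q_0$ is spherical, it turns $q_{\nu,S}$ into the member of the family with location $M^{-1/2}(\nu-\mu)$ and scale $M^{-1/2}SM^{-1/2}$. We may therefore assume that $\mu=0$ and $M=I$. By Thm.~\ref{t:mean}, it suffices to consider $\nu=0$, that is, the densities
\[
q_A(x):=|A|\,q_0(Ax),\qquad A=S^{-1/2}.
\]

\paragraph{Part 1: the shape.} Suppose that $D(q_A)<\infty$ and that $A$ is not a multiple of $I$. Let $R$ be the orthogonal matrix that cyclically permutes an orthonormal eigenbasis of $A$, and let $A_k=R^{-k}AR^k$ for $k=1,\dots,d$. Then $q_{A_k}(x)=q_A(R^kx)$ and $p(x)=p(R^kx)$, so $D(q_{A_k})=D(q_A)$.

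The $A_k$ are diagonal in this basis, and their diagonals are the cyclic shifts of the eigenvalues of $A$. Hence their average is $aI$ with $a=\tr(A)/d$. The eigenvalues are not all equal, so $a^d>|A|$ by AM--GM. Since $h$ is strictly decreasing and \eqref{e:scale} is convex, for every $x$,
\[
h\big(q_{aI}(x)\big)\ <\ h\big(|A|\,q_0(ax)\big)\ \le\ \frac1d\sum_{k=1}^d h\big(|A|\,q_0(A_kx)\big)\ =\ \frac1d\sum_{k=1}^d h\big(q_{A_k}(x)\big).
\]
Lemma~\ref{l:avg} gives $D(q_{aI})<D(q_A)$. Thus every minimizer is a multiple of $I$, and the overall infimum equals $m:=\inf_{a>0}D(q_{aI})$, which is finite.

\paragraph{Part 2: existence.} Since $w$ is convex and spherical, it is non-decreasing in $\|z\|$, so $q_0$ is non-increasing in $\|z\|$. Hence $\|z\|^dq_0(z)$ is at most a constant times the mass that $q_0$ gives to the shell $\{y:\|z\|/2\le\|y\|\le\|z\|\}$. This mass tends to $0$ both as $\|z\|\to0$ and as $\|z\|\to\infty$. Therefore, for each $x\neq0$,
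\begin{equation}\label{e:vanish}
q_{aI}(x)=a^dq_0(ax)\to0\qquad\text{as }a\to0\text{ or }a\to\infty .
\end{equation}
Choose $a_n\to a\in[0,\infty]$ with $D(q_{a_nI})\to m$. The functions $\ell_{q_{a_nI}}+q_{a_nI}$ are non-negative by \eqref{e:D}, so Fatou's lemma gives
\[
\int\liminf_{n\to\infty}\big(\ell_{q_{a_nI}}+q_{a_nI}\big)\ \le\ m+1 .
\]
If $a$ were $0$ or $\infty$, then by \eqref{e:vanish} the integrand would be infinite at every $x\ne0$ with $p(x)>0$. So $0<a<\infty$. By continuity of $q_0$, the left side equals $D(q_{aI})+1$, and the infimum is attained at $aI$.

\paragraph{Part 3: uniqueness.} Let $-\log q_0$ be convex, and suppose that $aI\ne bI$ are both minimizers. For $c=(a+b)/2$, we have $c>\sqrt{ab}$ and $q_0(cx)\ge\sqrt{q_0(ax)\,q_0(bx)}$. Hence $q_{cI}>\sqrt{q_{aI}\,q_{bI}}$, and
\begin{equation}\label{e:unique}
h(q_{cI})\ <\ h\big(\sqrt{q_{aI}\,q_{bI}}\big)\ \le\ \tfrac12h(q_{aI})+\tfrac12h(q_{bI}).
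\end{equation}
The last step is an equality for $\alpha=1$ and is AM--GM for $\alpha>1$. Lemma~\ref{l:avg} gives $D(q_{cI})<m$, a contradiction.

In the original coordinates, $A=aI$ corresponds to $(\nu,S)=(\mu,\gamma^2M)$ with $\gamma=1/a$. This proves Thm.~\ref{t:corr} and completes the proof of Thm.~\ref{t:zv}. \qed

\section{Additional results}\label{app:extra}

\subsection{Student-t families: proof of Corollary~\ref{c:t}}
Here $q_0(z)\propto(1+\|z\|^2/v)^{-(v+d)/2}$. So $w$ is a positive multiple of the strictly convex function $\sqrt{1+\|z\|^2/v}$ raised to the power $(\alpha-1)(v+d)\ge1$. Thus (C1) holds, and Thm.~\ref{t:corr} gives everything except uniqueness.

For uniqueness, repeat Part 3 with $c=\sqrt{ab}$, the midpoint suggested by the geodesic convexity of scatter estimation \citep[Sec.~5]{dps}. For $t=\|x\|^2/v>0$ and $a\ne b$, we have $(1+abt)^2<(1+a^2t)(1+b^2t)$. Hence $q_{cI}(x)>\sqrt{q_{aI}(x)\,q_{bI}(x)}$ for $x\ne0$, with equality at $x=0$. So \eqref{e:unique} holds away from the origin, and Lemma~\ref{l:avg} gives the same contradiction. \qed

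\subsection{Non-elliptical targets}
Let $p_0$ be invariant under all signed permutation matrices. These include $-I$, so Thm.~\ref{t:mean} still applies. In Part 1, replace the $A_k$ by the matrices $R^{-1}AR$, where $R$ ranges over the signed permutation matrices. Their average is again $(\tr(A)/d)\,I$, because sign changes cancel the off-diagonal entries and permutations equalize the diagonal ones. No other step uses the symmetry of $p_0$. The same averaging shows that the covariance of $p_0$, if it exists, is a multiple of $I$, so $M$ still determines the correlations of $p$. \qed

\subsection{Mean recovery under partial symmetries}
Let $P$ be the matrix that flips the signs of the coordinates in a set $\Omega$. Suppose that $p(\mu+Px)=p(\mu+x)$ and $q_0(Px)=q_0(x)$ for all $x$, and that $PS=SP$. Assume (C1), or (C2) with the support condition imposed at $\mu_\Omega$ on every conditional density of $x_\Omega$ given the other coordinates. We claim that if $\nu_\Omega\ne\mu_\Omega$ and $D(q_{\nu,S})<\infty$, then replacing $\nu_\Omega$ by $\mu_\Omega$ strictly lowers the divergence.

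The hypotheses involve $\mu$ only through $\mu_\Omega$, so we may take $\mu=\nu$ outside $\Omega$. The map $x\mapsto\mu+P(x-\mu)$ then preserves $p$ and exchanges $q_{\nu,S}$ with $q_{2\mu-\nu,S}$, and we argue as in App.~\ref{app:mean}. Under (C1), nothing changes. Under (C2), the vector $b$ vanishes outside $\Omega$, so $\|z\pm b\|>\|z\|$ and $\Delta(z)>0$ whenever $x_\Omega=\mu_\Omega$. The open set of points $x$ with $\Delta(z)>0$ therefore has positive probability under every conditional density, and hence under $p$. Lemma~\ref{l:avg} proves the claim. \qed

The corresponding statement in the appendix of \citep{zv} asks in the strictly convex case only that $q_0$ be even. Its proof uses $q_0(Px)=q_0(x)$, and this condition cannot be dropped. For example, let $p$ be the standard Gaussian on $\R^2$, let $S=I$, and let $q_0$ be a centered Gaussian with unit variances and correlation $\rho\neq0$. For fixed $\nu_2\ne0$, the FKL is minimized at $\nu_1=\rho\nu_2\ne0$.

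\end{document}
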